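# On stagewise stochastic normalized gradient descent for non-convex problems with a few large Hessian eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract** Stochastic normalized gradient descent (SNGD) trains better when its learning rate is lowered in stages. Its non-convex guarantees do not show this gain: with or without stages, they are governed by the largest Hessian eigenvalue. We prove that a schedule with restarts, fixed before the run, removes the largest eigenvalues from the complexity up to logarithms. We assume $(L_0,L_1)$-smoothness apart from at most $k$ positive Hessian eigenvalues, which may exceed the bound by a factor $K$. The dimension is arbitrary, the eigenvectors may vary from point to point, and the Hessian need not be Lipschitz. Let $\mu=L_0+L_1\epsilon$ and let $\Delta$ be the initial gap. For $k=1$ and gradient errors below a small multiple of $\epsilon$, restarted geometric decay visits an $\mathcal O(\epsilon)$-stationary point within $\mathcal O((1+\mu\Delta/\epsilon^2)\log 2K)$ iterations. For every fixed $k$ and noise variance $\sigma^2$, a random nested schedule visits an $\epsilon$-stationary point with high probability after $(1+\mu\Delta/\epsilon^2)(1+\sigma^2/\epsilon^2)$ gradient computations, times a polylogarithmic factor whose exponent grows rapidly with $k$. When $L_1=0$, this matches the lower bound for problems without outliers up to that factor.

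**Keywords** non-convex problems, stochastic normalized gradient descent, learning rate schedule, Hessian outliers, computation complexity

## 1 Introduction

Consider the stochastic optimization problem

$$\min_{w\in\mathbb R^d}F(w):=\mathrm E[f(w;a)],$$

in which $a$ is a random sample and $F$ may be non-convex. Given the average $g_t$ of $b$ fresh sample gradients at $w_t$, SNGD [1, 2] sets

$$w_{t+1}=w_t-\alpha_t\,g_t/\|g_t\|,\tag{1}$$

and stays put if $g_t=0$.

Zhao, Xie and Li [1] proved that (1) has computation complexity $\mathcal O(1/\epsilon^4)$ on smooth and $(L_0,L_1)$-smooth non-convex problems. They also introduced a stagewise variant, S-SNGD, which starts with a large learning rate and then lowers it. Their motivation was that a step of prescribed length copes well with sharp parts of the landscape, and in their experiments the stages helped. Their theorems show no such gain, because the bounds for both methods are stated in terms of the full smoothness constant.

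In neural networks this constant is often set by a few Hessian eigenvalues that lie far above the rest [3]. The landscape is then a narrow, curved ravine. The usual remedy is to estimate the sharp directions and precondition them away. Iteration (1) cannot do this, since it stores nothing and discards even the norm of the gradient. We show that the learning rates alone are enough.

Suppose that $F$ is $(L_0,L_1)$-smooth apart from $k$ positive eigenvalues that may be $K$ times too large (Assumption 2 below). The analysis in [1] gives about $K\mu\Delta/\epsilon^2$ iterations, where $\mu=L_0+L_1\epsilon$. Our contributions are the following.

- For $k=1$ and gradient errors below a small multiple of $\epsilon$, geometric decay with periodic restarts replaces the factor $K$ by $\mathcal O(\log 2K)$ (Theorem 1). A constant learning rate cannot avoid the factor $K$.
- For every fixed $k$ and noise of bounded variance, a random nested schedule replaces $K$ by a polylogarithmic factor (Theorem 2). The schedule depends only on the accuracy, the confidence level and upper bounds for $k,K,\mu,\Delta$. For $L_1=0$, the resulting computation complexity is optimal among stochastic first-order methods up to this factor.
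- Both results rest on a geometric fact (Lemma 2). On a ball whose radius does not depend on $K$ or $d$, the normalized gradients at non-stationary points lie close to one subspace of dimension $k+1$.

Our guarantees concern the best iterate. The exponent of the logarithm in Theorem 2 is very large, so that theorem describes what a schedule can achieve and is not a practical recipe.

## 2 Preliminary and related work

### 2.1 Preliminary

Norms of vectors are Euclidean. A point is *$\epsilon$-stationary* if $\|\nabla F(w)\|\le\epsilon$. Iteration complexity counts updates, and computation complexity counts sample gradients. We write $u(w)=\nabla F(w)/\|\nabla F(w)\|$, and we often use the bound $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$.

A *run* is a finite sequence of points with $w_{t+1}=w_t-\alpha_tu_t$ and $\|u_t\|\le1$. Its *length* is $\sum\alpha_t$ and its *energy* is $\sum\alpha_t^2$. A *lowest point* of a run is one of its points with the least value of $F$. A run is *$r$-confined* if all its points are within distance $r$ of the first.

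**Assumption 1.** $F(w_0)-\inf F\le\Delta$. Sample gradients are unbiased, and $\mathrm E\|\nabla f(w;a)-\nabla F(w)\|^2\le\sigma^2$ for all $w$.

**Assumption 2.** $F$ is twice continuously differentiable. Let $L(w)=L_0+L_1\|\nabla F(w)\|$, where $L_0>0$ and $L_1\ge0$, and let $K\ge1$. At every $w$, all eigenvalues of $\nabla^2F(w)$ lie in $[-L(w),KL(w)]$, and at most $k$ of them exceed $L(w)$.

The case $k=0$ is $(L_0,L_1)$-smoothness [1, 4]. Throughout, we put

$$\mu=L_0+L_1\epsilon,\qquad\kappa=\mu/\epsilon,\qquad\delta=1/(16K\kappa).$$

**Example.** Let $F=F_0+\psi\circ G$, where $G:\mathbb R^d\to\mathbb R^k$, $\psi$ is convex, and all three maps are $C^2$. Suppose that $F_0$ and $G$ have bounded first and second derivatives. Then $\nabla^2F$ is a positive semidefinite matrix of rank at most $k$ plus $\nabla^2F_0+\sum_i\partial_i\psi\,\nabla^2G_i$. If $\psi$ is Lipschitz, or if the $k$ singular values of the Jacobian of $G$ are bounded away from zero, then $\|\nabla\psi\|=\mathcal O(1+\|\nabla F\|)$. A bound on $\nabla^2\psi$ therefore enters only through $K$. This covers stiff penalties for $k$ nonlinear constraints and sharp soft maxima of $k$ non-convex losses.

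### 2.2 Related work

Analyses of normalized methods have addressed momentum [5], heavy-tailed noise [6] and the joint dependence on $L_0,L_1,\sigma$ [7]. These analyses bound the whole Hessian. For $L_1=0$ and exact gradients, acceleration for almost convex functions [8] lowers the factor $K$ to about $\sqrt K$. Recent step size rules give gradient descent a rate of about $\epsilon^{-7/4}$ when the gradient and the Hessian are Lipschitz [9, 10].

The closest guarantee is due to Doikov, Stich and Jaggi [11], who remove the top eigenvalues by computing them. We compare with it in Section 6.

The closest mechanism is the recursive interleaving of long and short steps by Kelner et al. [12], which our nesting follows in spirit. Their objective is a sum of strongly convex functions on fixed orthogonal subspaces. Davis, Drusvyatskiy and Jiang [13] use short steps to reach a curved ravine and a Polyak step to move along it. Their result is local and assumes fourth-order growth. We know of no earlier global non-convex guarantee in which a predetermined schedule removes outliers.

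Several of our ingredients are classical. Geometric decay of normalized steps appears in [14], and restarts appear in [15]. Lemma 1 is a positive reach property in the sense of Federer [16]. Lemma 2 uses the touching argument familiar from viscosity solutions. Lemma 5 combines the usual distance inequality for normalized steps [2] with the idea of self-contracted curves [17].

## 3 Properties of the normalized gradient

Assumption 2 is in force in this section. For a number $A\ge\epsilon$, define

$$\phi=F/A,\qquad\omega(w)=\sqrt{1+\|\nabla\phi(w)\|^2},\qquad\nu(w)=(\nabla\phi(w),-1)/\omega(w).$$

Then $\nu(w)$ is the outer unit normal of the epigraph $\mathcal E=\{(y,s):s\ge\phi(y)\}$. Since $L(w)/A\le\kappa\omega(w)$, no eigenvalue of $\nabla^2\phi$ is below $-\kappa\omega$, and at most $k$ are above $\kappa\omega$.

**Lemma 1.** Let $X=(w,\phi(w))$. For every $Y\in\mathcal E$,

$$\langle\nu(w),Y-X\rangle\le\tfrac\kappa2\|Y-X\|^2.$$

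*Proof.* Fix $0<s<1/\kappa$ and let $\Phi(y)=y+s\nabla\phi(y)/\omega(y)$. Its Jacobian is $I+sB\nabla^2\phi$, where

$$B=(I-\nabla\phi\nabla\phi^{\mathrm T}/\omega^2)/\omega,\qquad0\prec B\preceq I/\omega.$$

The matrix $B\nabla^2\phi$ is similar to $B^{1/2}\nabla^2\phi\,B^{1/2}\succeq-\kappa I$, so the Jacobian is invertible. The map $\Phi$ is proper because $\|\Phi(y)-y\|\le s$. By Hadamard's theorem, a proper $C^1$ map from $\mathbb R^d$ to itself with everywhere invertible Jacobian is a bijection [18].

Put $z=\Phi(w)$ and minimize $\phi(y)-\sqrt{s^2-\|y-z\|^2}$ over $\|y-z\|\le s$. The square root has infinite slope at the boundary, so a minimizer $y$ is interior. Its first-order condition gives $\Phi(y)=z$, hence $y=w$. It follows that the open ball with center $X+s\nu(w)$ and radius $s$ does not meet $\mathcal E$. Expand $\|Y-X-s\nu(w)\|^2\ge s^2$ and let $s\to1/\kappa$. ∎

Taking $A=\epsilon$ and $Y=(y,\phi(w)+\zeta)$ gives the form that we use most. If $\|\nabla F(w)\|\ge\epsilon$, $\zeta\ge0$ and $F(y)\le F(w)+\epsilon\zeta$, then

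$$\langle u(w),y-w\rangle\le\zeta+\kappa(\|y-w\|^2+\zeta^2).\tag{2}$$

Assumption 2 says nothing about how the eigenvectors move. Nevertheless, it forces the normals to be nearly low-dimensional.

**Lemma 2.** Let $\mathcal B$ be a closed ball of radius $r\le1/(4\kappa)$. There is a subspace $\tilde U\subset\mathbb R^{d+1}$ of dimension at most $k+1$ such that

$$\operatorname{dist}(\nu(w),\tilde U)\le\vartheta:=16(k+2)^{3/2}\sqrt{\kappa r}\qquad\text{for all }w\in\mathcal B.$$

*Proof.* Translate so that the minimum of $\phi$ on $\mathcal B$ is $0$ and is attained at the origin. If $w\in\mathcal B$ and $Y\in\mathcal E$, then $Y+(0,\phi(w))\in\mathcal E$. Applying Lemma 1 to this point and using $\|w\|\le2r$ gives

$$\langle\nu(w),Y\rangle\le3r+\kappa\|Y\|^2.\tag{3}$$

Take any normals $\nu_1,\dots,\nu_{k+2}$ at points of $\mathcal B$. Let $\varsigma$ be the minimum of $\|\sum c_i\nu_i\|$ over unit vectors $c$, and let $a=\varsigma/(2k+4)\le1/4$. We claim that $a^2\le60\kappa r$.

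Suppose not. Then the $\nu_i$ are independent. Let $\Pi$ be the orthogonal projection onto their span, and let $\bar\nu=\sum\nu_i/(2k+4)$. Inequality (3) also bounds the positive part of its left side. Averaging these positive parts and using $\sum|\langle\nu_i,Y\rangle|\ge\varsigma\|\Pi Y\|$, we obtain

$$\langle\bar\nu,Y\rangle+a\|\Pi Y\|\le3r+\kappa\|Y\|^2\qquad(Y\in\mathcal E).$$

On the set $\mathcal E\cap\{\|\Pi Y\|\le a/(10\kappa)\}$, it follows that

$$Q(Y):=\langle\bar\nu,Y\rangle+5\kappa\|\Pi Y\|^2-2\kappa\|Y\|^2\le3r-\tfrac a2\|\Pi Y\|-\kappa\|Y\|^2.$$

Since $Q(0)=0$ and $a^2>60\kappa r$, the maximum of $Q$ on this set is attained at some $Y^*$ with $\|\Pi Y^*\|<a/(10\kappa)$ and $\kappa\|Y^*\|\le1$. In particular, $\|\nabla Q(Y^*)\|\le5$.

The Hessian of $Q$ equals $6\kappa I$ on the range of $\Pi$, so $Y^*$ is not interior to $\mathcal E$. Thus $Y^*=(y,\phi(y))$, and $\nabla Q(Y^*)=\lambda\nu(y)$ with $0\le\lambda\le5$. The second-order condition for $Q(\cdot,\phi(\cdot))$ at $y$ reads

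$$V^{\mathrm T}\nabla^2Q\,V\le\frac{\lambda}{\omega(y)}\,v^{\mathrm T}\nabla^2\phi(y)\,v,\qquad V=(v,\langle\nabla\phi(y),v\rangle).$$

The right side is at most $5\kappa\|V\|^2$ on a subspace of such $V$ of dimension at least $d-k$. As $(d-k)+(k+2)>d+1$, this subspace contains a nonzero vector in the range of $\Pi$. For that vector the left side is $6\kappa\|V\|^2$. This contradiction proves the claim, so $\sqrt{k+2}\,\varsigma\le\vartheta$.

Some coordinate of the minimizing $c$ has modulus at least $1/\sqrt{k+2}$. Hence, among any $k+2$ normals, one is within $\vartheta$ of the span of the others.

Now choose $k+1$ normals that span a parallelepiped of maximal volume $\mathcal V$. If $\mathcal V=0$, let $\tilde U$ be the span of all the normals. Otherwise let $\tilde U$ be the span of the chosen ones. Adjoining $\nu(w)$ to them gives a parallelepiped of volume $\mathcal V\operatorname{dist}(\nu(w),\tilde U)$. By the previous paragraph and maximality, this volume is at most $\vartheta\mathcal V$. ∎

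The size of the outliers is used only in the next lemma.

**Lemma 3.** If $\|\nabla F(w)\|\ge\epsilon$ and $\|w'-w\|\le\delta$, then $\|\nabla F(w')-\nabla F(w)\|\le\|\nabla F(w)\|/8$.

*Proof.* Move from $w$ to $w'$ along the segment. While the gradient norm is at most $2\|\nabla F(w)\|$, the Hessian norm is at most $2K\kappa\|\nabla F(w)\|$. The gradient then changes by at most $\|\nabla F(w)\|/8$, so its norm never doubles. ∎

The values $F(w_t)$ will be far from monotone. We measure progress by the value of $F$ at a nearby point instead.

**Lemma 4.** Consider a run $w_0,\dots,w_n$ with no $\epsilon$-stationary point, diameter greater than $r$, length at most $P$ and energy at most $r^2/100$. Suppose that $\|u_t-u(w_t)\|\le\theta$ except at steps of total length at most $r/200$, and that $(\theta+2\kappa r)P\le r/200$. Put $\zeta=r^2/(200P)$. Then for every $y$ with $\|y-w_0\|\le r/5$, there is $y'$ with

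$$\|y'-w_n\|\le r/5,\qquad F(y')\le F(y)-\epsilon\zeta.$$

*Proof.* Note that $\zeta\le r$, because $P>r$. Let $y'$ be a lowest point of the run, and let $z$ be any point with $F(z)\le F(y')+\epsilon\zeta$.

While $\|w_t-z\|\le r$, inequality (2) gives $\langle u_t,z-w_t\rangle\le\zeta+(\theta+2\kappa r)r$ at ordinary steps. At exceptional steps this inner product is at most $r$. Also,

$$\|w_{t+1}-z\|^2\le\|w_t-z\|^2+2\alpha_t\langle u_t,z-w_t\rangle+\alpha_t^2.$$

After summation, the four contributions are each at most $r^2/100$. By induction on $t$, the condition $\|w_s-z\|\le r/5$ therefore implies

$$\|w_t-z\|^2\le\|w_s-z\|^2+r^2/25\qquad(t\ge s).$$

Taking $z=w_s=y'$ gives $\|w_n-y'\|\le r/5$. If $F(y)\le F(y')+\epsilon\zeta$, we could also take $z=y$ and $s=0$. The run would then have diameter less than $r$, a contradiction. ∎

It thus suffices to find schedules of small energy that cannot stay confined unless they meet a stationary point.

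## 4 S-SNGD with restarts for one outlier

For one outlier we use Algorithm 1. The decay brings the iterate to the floor of the ravine, and the restart then takes a long step along it.

**Algorithm 1** S-SNGD with restarts

1. Input: $w_0,\alpha,J$.
2. For $t=0,1,2,\dots$, perform (1) with $\alpha_t=\alpha\cdot0.9^{\,t\bmod J}$.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let Assumption 2 hold with $k=1$, let $F(w_0)-\inf F\le\Delta$, and suppose that $\|g_t-\nabla F(w_t)\|\le c\epsilon$ for all $t$. Run Algorithm 1 with $\alpha=c\epsilon/\mu$ and $J=3+\lceil10\ln K\rceil$. Then $\|\nabla F(w_t)\|\le C\epsilon$ for some

$$t\le CJ\,(1+\mu\Delta/\epsilon^2).$$

*Proof.* A *round* consists of $2M$ cycles of $J$ steps. We choose the absolute constant $M$ at the end, and then choose $c\le1/48$ so that $\eta=\sqrt{Mc}$ is sufficiently small. The constants in $\mathcal O(\cdot)$, and $C_1,C_2,c_1$ below, depend on neither choice.

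A round has length at most $20M\alpha$ and energy at most $11M\alpha^2$. Fix a round and count time from its start. Suppose that all its gradients have norm greater than $C_2\epsilon$, where $C_2\ge1$ is defined in Step 3. We show that its diameter is at least $c_1M\alpha$.

*Step 1: the form of the gradient.* Let $\mathcal B$ be the ball of radius $20M\alpha$ around the first point, and let $z$ minimize $\|\nabla F\|$ on $\mathcal B$. Apply Lemma 2 with $A=\max\{\epsilon,\|\nabla F(z)\|\}$, so that $\vartheta=\mathcal O(\eta)$. We may take $\dim\tilde U=2$, and then $\tilde U$ contains a unit vector of the form $(v,0)$.

Write $\nabla\phi(w)=a(w)+p(w)v$ with $a(w)\perp v$. Put $a=a(z)$, so that $\|a\|\le1$. The vector $x(w)=(a(w),-1)$ has norm at most $\omega(w)$ and is within $\vartheta\omega(w)$ of the line $\tilde U\cap(v,0)^\perp$. Since $\omega(z)\le\sqrt2$,

$$\|a(w)-a\|\le\|x(w)\wedge x(z)\|\le2\sqrt2\,\vartheta\omega(w).$$

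Therefore, on $\mathcal B$,

$$\nabla\phi(w)=a+p(w)v+\mathcal O(\eta)(1+|p(w)|).\tag{4}$$

The same formula holds for $g_t/A$ at $w=w_t$. In particular, $p(w_t)>10$ implies $\langle u_t,v\rangle\ge0.9$.

*Step 2: the end of a cycle.* Let $t$ be a positive multiple of $J$. We claim that if $p(w_s)\le10$ for some $s\le t$, then $p(w_t)\le C_1$. Take the last such $s$.

If $t-s\le3$, then $\|w_t-w_s\|\le3\alpha\cdot0.9^{J-3}\le\delta$. Lemma 3 and (4) give $p(w_t)\le10+(1+|p(w_t)|)/4$, so $p(w_t)\le14$.

If $t-s\ge4$, let $S=\sum_{s<i<t}\alpha_i$. Since $\alpha_{i+1}\ge0.9\alpha_i$ always holds, we have $S\ge2\alpha_s$. Thus

$$\langle w_s-w_t,v\rangle\ge0.9S-\alpha_s\ge0.4S,\qquad\|w_s-w_t\|\le1.5S.$$

The unit vector $e$ pointing from $w_t$ to $w_s$ therefore has $\langle e,v\rangle\ge1/4$. Let $\psi=\langle\nabla\phi,e\rangle$. By (4),

$$|\psi-p\langle e,v\rangle|\le2+|p|/8.\tag{5}$$

This gives $\psi(w_s)\le14$ and $\omega=\mathcal O(\sqrt{1+\psi^2})$. Along the segment from $w_t$ to $w_s$ we have $\psi'\ge-\kappa\omega$, so $(\operatorname{arsinh}\psi)'\ge-\mathcal O(\kappa)$. The segment is shorter than $1/\kappa$. Hence $\psi(w_t)$ is bounded above by an absolute constant, and (5) proves the claim. The same argument applies to $-p$.

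*Step 3: the diameter.* If $p(w_t)>10$ for all $t\le MJ$, or $p(w_t)<-10$ for all such $t$, the run moves at least $0.9M\alpha$.

Otherwise, Step 2 shows that each of the last $M$ cycles starts at a point with $|p|\le C_1$. At such a point $\|\nabla F\|\le C_2A$, where $C_2=2(1+C_1)$. This forces $A>\epsilon$, so $\|\nabla\phi\|\ge1$ on all of $\mathcal B$. There are two cases.

- If $\|a\|\le1/2$, then (4) gives $|p|\ge1/3$ on $\mathcal B$. So $p$ has constant sign, and every $u_t$ has inner product at least $1/3$ with $\operatorname{sign}(p)v$.
- If $\|a\|>1/2$, then (4) gives $\langle u_t,a/\|a\|\rangle\ge-\mathcal O(\eta)$ at every step. At the first step of each of the last $M$ cycles, which has length $\alpha$, this inner product is at least $1/(4C_2)$.

For small $\eta$, the diameter is at least $c_1M\alpha$ in all cases.

*Step 4: descent.* Put $r=c_1M\alpha/2$, $P=20M\alpha$ and $\theta=2c$. Choose $M$ so that $11M\alpha^2\le r^2/100$. Then choose $c$ small enough for Steps 1–3 and for $(\theta+2\kappa r)P\le r/200$. Lemma 4 applies, with $\zeta$ an absolute multiple of $\alpha$.

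Apply it to successive rounds, starting with $y$ equal to the initial point of the algorithm. Each round lowers $F(y)$ by $\epsilon\zeta$. So at most $\Delta/(\epsilon\zeta)=\mathcal O(\mu\Delta/\epsilon^2)$ rounds can pass without a gradient of norm at most $C_2\epsilon$. ∎

**Remark 1.** If the noise has norm at most $\sigma$ almost surely, Pinelis' inequality [19] gives $\Pr(\|g_t-\nabla F(w_t)\|\ge s)\le2e^{-bs^2/(2\sigma^2)}$. A batch size $b=\mathcal O(1+\sigma^2\epsilon^{-2}\log(2T/\gamma))$ then gives the required accuracy for $T$ steps with probability at least $1-\gamma$.

## 5 Nested S-SNGD for several outliers

With several outliers, the floor of one ravine can contain another. We therefore nest the schedule. A confined run of level $j$ will be forced to use $j$ substantially independent directions. By Lemma 2, this is impossible at level $k+2$ unless the run meets a stationary point.

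### 5.1 Confined runs

Fix integers $m\ge1$ and $\Lambda\ge2$. The next definition lists all that we need about the directions.

**Definition 1.** A *$\tau$-guide* consists of a stopping set $Z\subset\mathbb R^d$, a subspace $U$ of dimension at most $m$, and an oracle. At $w\notin Z$ the oracle returns a fresh random unit vector, whose law depends only on $w$. For all $w,w'\notin Z$ and all possible answers $u,u'$ at these points, we require:

- (G1) if $F(w')\le F(w)$, then $\langle u,w-w'\rangle\ge-\tau\|w-w'\|$;
- (G2) $\operatorname{dist}(u,U)\le\tau$;
- (G3) if $\|w-w'\|\le\delta$, then $\langle u,u'\rangle\ge1/2$.

A guided run uses the answers as its directions, and it stops moving once it enters $Z$. It is *clean* if none of its points lies in $Z$.

In Lemmas 5–7, the run is clean, has at most $n$ steps, and follows a $(1/n)$-guide.

**Lemma 5.** Let the run have energy at most $E$, and let $y$ be a lowest point. For $s\le t$,

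$$\|w_t-y\|^2+2\sum_{i=s}^{t-1}\alpha_i|\langle u_i,w_i-y\rangle|\le\|w_s-y\|^2+5E.\tag{6}$$

If $w'$ and $w''$ are the first and last points, then $\|w''-y\|\le\sqrt{5E}$, and every point of the run is within $\|w'-w''\|+3\sqrt{5E}$ of $w''$.

*Proof.* The length $P$ satisfies $P^2\le nE$, and $\|w_i-y\|\le P$. By (G1),

$$\langle u_i,w_i-y\rangle\ge|\langle u_i,w_i-y\rangle|-2P/n.$$

Expanding the squared distances gives (6), with error at most $E+4P^2/n\le5E$. Taking $w_s=y$ bounds $\|w''-y\|$. Taking $w_s=w'$ and using the triangle inequality gives the last statement. ∎

The next lemma says that most pieces of a confined run are confined at a much smaller scale.

**Lemma 6.** Let $\rho\le R$. Suppose that the run is $R$-confined and has energy at most $\rho^2/2000$. If it is cut into consecutive pieces, then at most $(9R/\rho)^m$ pieces fail to be $\rho$-confined.

*Proof.* Here $\sqrt{5E}\le\rho/20$. Let $x$ and $x'$ be the last points of two such pieces, with $x'$ the later one. Apply Lemma 5 to the part of the run from $x$ to $x'$. It shows that the later piece has diameter at most $2\|x-x'\|+6\rho/20$. Hence $\|x-x'\|>7\rho/20$.

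By (G2), $\operatorname{dist}(x-x',U)\le P/n\le\rho/20$. The projections of these last points onto $U$ are therefore $\rho/4$-separated, and they lie in a ball of radius $R$. Comparing volumes bounds their number by $(1+8R/\rho)^m$. ∎

A confined run whose directions fill a subspace $W$ also prevents later travel within $W$.

**Lemma 7.** Let $0<q\le1$, $R=20\rho/q$ and $\dim W\le j$. Let the run consist of two consecutive parts, each of energy at most $\rho^2$. Suppose that:

1. The first part is $\rho$-confined. It contains marked steps of equal size and total length $R$.
2. The mean of $\operatorname{dist}(u_i,W)^2$ over the marked steps is at most $q/2$. For every subspace $W'$ of dimension less than $j$, the mean of $\operatorname{dist}(u_i,W')^2$ is at least $q$.
3. The second part satisfies $\sum\alpha_t\operatorname{dist}(u_t,W)\le\rho$.

Then the second part is $R$-confined.

*Proof.* Let $o$ be the point where the two parts meet. If the claim fails, end the run at the first point of the second part that is farther than $R$ from $o$. Let $y$ be a lowest point of this shortened run. Steps have size at most $\rho$, so Lemma 5 with $E=2\rho^2$ gives

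$$R-4\rho\le\|y-o\|\le R+\rho.$$

The first part lies within $2\rho$ of $o$, so $y$ belongs to the second part. Let $z$ be the projection of $o-y$ onto $W$. By condition 3, $\|z\|\ge R-5\rho$, and $\|w_i-y-z\|\le3\rho$ for every $w_i$ in the first part.

Applying (6) across the first part gives

$$2\sum_{i\text{ marked}}\alpha_i|\langle u_i,w_i-y\rangle|\le2R\rho+13\rho^2\le4R\rho.$$

The marked mean of $|\langle u_i,z\rangle|$ is thus at most $5\rho$. With $e=z/\|z\|$, the marked mean of $\langle u_i,e\rangle^2$ is at most $5\rho/(R-5\rho)\le q/3$.

For $W'=W\cap e^\perp$ we have $\operatorname{dist}(u_i,W')^2=\operatorname{dist}(u_i,W)^2+\langle u_i,e\rangle^2$. Its marked mean is at most $q/2+q/3<q$, which contradicts condition 2. ∎

### 5.2 The schedule

To each point of a guided run we attach a unit vector $\xi\in\mathbb R^{d+1}$. Outside $Z$ it is $(u,0)$, where $u$ is the answer of the oracle. Inside $Z$ it is $(0,1)$. For a subspace $W\subset\mathbb R^d$, put

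$$\chi_W=\operatorname{dist}(\xi,W\times\{0\})^2.$$

So $\chi_W=\operatorname{dist}(u,W)^2$ outside $Z$, and $\chi_W=1$ inside $Z$. The value of $\chi_W$ at a step means its value at the point where the step starts.

**Definition 2.** A *$(j,q,h)$-block of size $n$* is a random sequence of at most $n$ learning rates, drawn independently of the oracle, with the following properties.

1. Its energy is always at most $h$. Some of its steps are marked, and these have equal size and total length $20/q$.
2. Multiply its learning rates by any $0<\rho\le2^\Lambda\delta$, and run it from any point with any $(1/n)$-guide. Call the run *spread* if the marked mean of $\chi_W$ is at least $q$ for all $W$ of dimension less than $j$. Then the probability that the run is $\rho$-confined but not spread is at most $h$.

We construct $\mathrm{Block}(j,h)$ for all $0<h\le1$. It is important that its parameter $q_j$ will not depend on $h$. We denote its size by $n_j(h)$.

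$\mathrm{Block}(1,h)$ consists of $\lceil400/h\rceil$ equal marked steps of total length $20$, and $q_1=1$. Given level $j$ with $q=q_j$, define the following numbers in order:

$$M_1=\dots=M_\Lambda=\lceil20(\Lambda+1)(360/q)^m\rceil,\qquad\bar n=1+\Lambda M_1\,n_j\!\left(\tfrac1{2000M_1}\right),$$

$$q'=q_{j+1}=\frac1{5\bar n^2},\qquad N=\left\lceil\frac{800j}{q'^2h}\right\rceil,\qquad\rho_i=2^{-i}\sqrt{\frac h{2N}},$$

$$M_0=\lceil20(\Lambda+1)(18/\rho_0)^m\rceil,\qquad h_i=\frac1{2000M_i},\qquad n_{j+1}(h)=N\big(M_0n_j(h_0)+\bar n\big).$$

**Algorithm 2** Construction of $\mathrm{Block}(j+1,h)$

Repeat the following $N$ times independently, and concatenate the results.

1. *Sweep.* For $i=0,\dots,\Lambda$, draw $I_i$ uniformly from $\{1,\dots,M_i\}$. Stage $i$ consists of $I_i$ independent copies of $\mathrm{Block}(j,h_i)$, each multiplied by $\rho_i$.
2. *Cut.* Toss a fair coin. On heads, cut just before a uniformly chosen marked step of the last block of stage $0$. On tails, cut at a uniformly chosen point of stages $1,\dots,\Lambda$, both ends included.
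3. *Restart.* Keep the part before the cut and erase its marks. Append one marked step of size $20/(q'N)$.

The construction never looks at $F$ or at the iterates.

**Lemma 8.** For $1\le j\le m+1$, $\mathrm{Block}(j,h)$ is a $(j,q_j,h)$-block of size $n_j(h)\le(\Lambda/h)^{c}$, where $c=(2m)^{\mathcal O(m^2)}$.

*Proof.* For $j=1$ the only subspace is $W=\{0\}$, for which $\chi_W=1$.

Assume the statement at level $j$. Stage $i$ has energy at most $\rho_i^2/2000$. So the sweeps contribute at most $N\rho_0^2=h/2$ to the energy, and the new marked steps contribute $400/(q'^2N)\le h/2$.

Rescale so that $\rho=1$, and hence $\delta\ge2^{-\Lambda}$. An uncut sweep has at most $n_{j+1}(h)$ steps, so Lemmas 6 and 7 and the induction hypothesis apply to its parts. Put $R_0=2$ and $R_i=20\rho_{i-1}/q$ for $i\ge1$. Then $M_i\ge20(\Lambda+1)(9R_i/\rho_i)^m$ for all $i$.

*Step 1: exceptional events.* Run one uncut sweep from an arbitrary point. For each stage $i$, consider two events.

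- The stage is clean and $R_i$-confined, but its last block is not $\rho_i$-confined.
- Its last block is $\rho_i$-confined but not spread.

To bound the first, imagine running all $M_i$ blocks before drawing $I_i$. Apply Lemma 6 to the longest initial sequence of blocks that is clean and $R_i$-confined. It shows that at most $(9R_i/\rho_i)^m$ values of $I_i$ produce the event. The second event has probability at most $h_i$ by induction.

Each event thus has probability at most $1/(20(\Lambda+1))$. Their union over all stages has probability at most $0.1$.

*Step 2: the sweep finds a new direction.* Fix $W$ with $\dim W\le j$. Suppose that stage $0$ is $2$-confined and that no exceptional event occurs. We claim that one of the following holds.

- (a) The marked mean of $\chi_W$ in the last block of stage $0$ exceeds $q/2$.
- (b) Some point of stages $1,\dots,\Lambda$ has $\chi_W>1/\bar n$.

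Suppose that both fail. Then the last point lies outside $Z$, so the sweep is clean. Since $1/\bar n\le q/2$, the marked mean of $\chi_W$ is at most $q/2$ in the last block of every stage. Stages $1,\dots,\Lambda$ have at most $\bar n$ points in total. By the Cauchy–Schwarz inequality, stage $i+1$ therefore satisfies $\sum\alpha_t\operatorname{dist}(u_t,W)\le\rho_i$.

If stage $i$ is $R_i$-confined, its last block is $\rho_i$-confined and spread. Lemma 7, applied to that block and stage $i+1$, then shows that stage $i+1$ is $R_{i+1}$-confined. By induction, the last block of stage $\Lambda$ is $\rho_\Lambda$-confined.

However, $\rho_\Lambda\le\delta$. By (G3), every direction in that block has inner product at least $1/2$ with the first one. The block therefore moves at least half its length, which is at least $10\rho_\Lambda$. This contradiction proves the claim.

*Step 3: the cut.* The run up to the cut, together with the answer at the cut, can be sampled by running the uncut sweep and choosing the cut afterwards. If (a) or (b) holds, the average of $\chi_W$ over the choice of the cut is at least $1/(2\bar n^2)$.

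Let $\mathcal C_0$ be the event that stage $0$ is $2$-confined. Let $\mathcal C$ be the event that the part before the cut is $2$-confined. On tails, $\mathcal C$ implies $\mathcal C_0$, so $\Pr(\mathcal C)\le\frac12+\frac12\Pr(\mathcal C_0)$. Hence, at the new marked step,

$$\mathrm E\chi_W\ge\frac{\Pr(\mathcal C_0)-0.1}{2\bar n^2}\ge5q'\big(\Pr(\mathcal C)-0.55\big).\tag{7}$$

This holds for every starting point and every $W$ of dimension at most $j$.

*Step 4: concentration.* Let $\xi_s$ be the vector at the $s$-th new marked step, and let $\mathcal C_s$ be the event $\mathcal C$ for the $s$-th sweep. Let $\mathrm E_s$ denote expectation given everything before that sweep. Define

$$D=\frac1N\sum_s\big(\xi_s\xi_s^{\mathrm T}-\mathrm E_s\xi_s\xi_s^{\mathrm T}\big),\qquad D'=\frac1N\sum_s\big(1_{\mathcal C_s}-\mathrm E_s1_{\mathcal C_s}\big).$$

Martingale differences are orthogonal, so $\mathrm E\|D\|_{\mathrm F}^2\le1/N$ and $\mathrm E D'^2\le1/N$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. By Chebyshev's inequality, with probability at least $1-h$ we have both $\|D\|_{\mathrm F}\le q'/\sqrt j$ and $|D'|\le q'\le0.05$.

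Assume these bounds, and suppose that the whole run is $1$-confined. Then every $\mathcal C_s$ occurs. Moreover, $\chi_W=1-\operatorname{tr}(\Pi_W\xi\xi^{\mathrm T})$, where the projection $\Pi_W$ onto $W\times\{0\}$ has Frobenius norm at most $\sqrt j$. By (7), the marked mean of $\chi_W$ is at least

$$5q'(0.95-0.55)-q'=q'$$

for all such $W$ simultaneously. So the run is spread.

*Step 5: the size.* Suppose that $n_j(h)\le\Lambda^xh^{-y}$ and $1/q_j\le\Lambda^x$, with $x,y\ge1$. The definitions show that $\bar n$, $1/q'$ and $Nh$ are at most $\Lambda^{\mathcal O(mxy)}$. They then give

$$M_0\le\Lambda^{\mathcal O(m^2xy)}h^{-m},\qquad n_{j+1}(h)\le\Lambda^{\mathcal O(m^2xy^2)}h^{-3my}.$$

Iterating $m$ times proves the bound on $c$. ∎

**Corollary 1.** Let $0<r\le2^\Lambda\delta$ and $\tau\le1/n_{m+1}(h)$. Run $\mathrm{Block}(m+1,h)$, multiplied by $r$, with a $\tau$-guide. The probability that the run is clean and $r$-confined is at most $h$.

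*Proof.* On a clean run, (G2) gives $\chi_U\le\tau^2<q_{m+1}$ at every step. Such a run is not spread. ∎

### 5.3 Convergence

**Theorem 2.** For each $k\ge0$ there is a constant $c_k\le(k+2)^{\mathcal O((k+1)^2)}$ with the following property. Given $\epsilon>0$ and $0<\gamma<1$, put

$$\Gamma=1+\frac{(L_0+L_1\epsilon)\Delta}{\epsilon^2},\qquad\Lambda=\left\lceil\log_2\frac{4K\Gamma}{\gamma}\right\rceil.$$

There are a random schedule of at most $\Gamma\Lambda^{c_k}$ learning rates and a batch size $b\le(1+\sigma^2/\epsilon^2)\Lambda^{c_k}$, depending only on $k,K,L_0,L_1,\Delta,\sigma,\epsilon,\gamma$, such that the following holds. In every dimension, and for every problem satisfying Assumptions 1 and 2, iteration (1) visits an $\epsilon$-stationary point with probability at least $1-\gamma$.

*Proof.* Let $m=k+1$. For an integer $\ell\ge\Lambda$, put

$$h=(200\ell)^{-2},\qquad n=\ell\,n_{m+1}(h),\qquad r=\frac1{2500(k+2)^3n^2\kappa},\qquad b=1+\left\lfloor\frac{64n^3\sigma^2}{h\epsilon^2}\right\rfloor.$$

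By Lemma 8, there is an integer $c'=(2m)^{\mathcal O(m^2)}$ such that $2500(k+2)^3n^3/h\le\ell^{c'}$ whenever $\ell\ge\Lambda\ge2$. Take $\ell=\Lambda+c'$.

A *round* consists of $\ell$ independent copies of $\mathrm{Block}(m+1,h)$, each multiplied by $r$. The schedule consists of

$$T_0=1+\lfloor n\Delta/(\epsilon r)\rfloor\le\Gamma\ell^{c'}$$

independent rounds. It has at most $\Gamma\ell^{2c'}$ steps. Since $\ell\le\Lambda^{1+c'}$, the stated bounds hold with $c_k=2c'(1+c')$.

Call a step *accurate* if $\|g_t-\nabla F(w_t)\|\le\epsilon/(8n)$. By Chebyshev's inequality, a step is inaccurate with conditional probability at most $h/n$. An accurate step at a non-stationary point has $\|u_t-u(w_t)\|\le\theta:=1/(4n)$.

*One block.* Condition on the past, and let $\mathcal B$ be the closed ball of radius $r$ around the first point of the block. Let $Z$ consist of the $\epsilon$-stationary points and the complement of $\mathcal B$. Define an oracle that returns $g_t/\|g_t\|$ when the mini-batch is accurate, and $u(w_t)$ otherwise. This is a $(1/n)$-guide:

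- (G1) follows from (2) with $\zeta=0$, because $\theta+2\kappa r\le1/n$.
- For (G2), apply Lemma 2 with $A=\epsilon$, and let $U$ be the projection of $\tilde U$ onto $\mathbb R^d$. Outside $Z$ we have $\omega\le\sqrt2\|\nabla\phi\|$, so $\operatorname{dist}(u(w),U)\le\sqrt2\,\vartheta\le1/(2n)$.
- (G3) follows from Lemma 3, which gives $\|u-u'\|\le1/4+2\theta\le1$.

Also $r\le K\delta\le2^\Lambda\delta$. The actual and guided runs agree until they enter $Z$, unless an inaccurate step occurs. By Corollary 1, the actual block is $r$-confined and free of $\epsilon$-stationary points with conditional probability at most $2h$.

*One round.* It follows that a round has diameter at most $r$ and no $\epsilon$-stationary point with probability at most $(2h)^\ell$. It contains more than $\ell$ inaccurate steps with probability at most $\binom n\ell(h/n)^\ell\le h^\ell$. The probability that either event occurs in some round is at most

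$$2T_0(2h)^\ell\le\Gamma\ell^{c'}\ell^{-\ell}\le\Gamma2^{-\Lambda}\le\gamma.$$

*All rounds.* Suppose that neither event ever occurs and that no iterate is $\epsilon$-stationary. Every step has size at most $\sqrt h\,r=r/(200\ell)$. So each round has diameter greater than $r$, length at most $P=nr/200$, and energy at most $\ell hr^2\le r^2/100$. Its inaccurate steps have total length at most $r/200$.

Lemma 4 therefore applies to every round, with $\zeta=r/n$. Starting from $y=w_0$, we reach a point whose value is at most

$$F(w_0)-T_0\,\epsilon r/n<F(w_0)-\Delta.$$

This contradicts Assumption 1. ∎

**Remark 2.** A good iterate can be identified at an extra logarithmic cost. At each of the $T$ iterates, compute the median of the norms of $\mathcal O(\log(2T/\gamma))$ fresh mini-batch gradients, and return the iterate with the smallest median. With probability at least $1-\gamma$, every median is within $\epsilon/8$ of the true norm. The output is then $2\epsilon$-stationary with overall probability at least $1-2\gamma$.

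## 6 Comparison with SNGD, lower bounds and spectral preconditioning

**Constant learning rate.** SNGD with a constant $\alpha$ pays the full factor $K$, even with exact gradients, $d=k=1$ and $L_1=0$. Assume that $KL_0\Delta\ge8\epsilon^2$ and put $s=4\epsilon/(KL_0)$. Let $F$ be even, with $F''(w)=KL_0\max\{0,1-|w|/s\}$. Then $|F'|=2\epsilon$ outside $(-s,s)$.

If $\alpha\ge2s$, the run from $w_0=s$ alternates forever between $s$ and $s-\alpha$. If $\alpha<2s$, the run from $w_0=\Delta/(2\epsilon)$ needs at least $KL_0\Delta/(16\epsilon^2)-1/2$ steps to reach an $\epsilon$-stationary point. Theorem 1 thus improves the dependence on $K$ exponentially.

**Lower bounds.** Let $L_1=0$, and let $\epsilon$ be at most a small constant times $\sqrt{L_0\Delta}$. In sufficiently high dimension, every stochastic first-order method needs

$$\Omega\big(L_0\Delta/\epsilon^2+L_0\Delta\sigma^2/\epsilon^4\big)$$

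gradient computations on some $L_0$-smooth problem with noise variance $\sigma^2$ [20]. These hard problems are twice continuously differentiable, so they satisfy Assumption 2 for every $k$ and $K$. Theorem 2 is therefore optimal up to the factor $\Lambda^{2c_k}$.

**Spectral preconditioning.** For $L_1=0$, the method of [11] needs about $L_0\Delta/\epsilon^2+\sqrt H\,\Delta/\epsilon^{3/2}$ iterations, where $H$ is the Lipschitz constant of the Hessian. It uses exact gradients and estimates of the top $k$ eigenpairs at each step. For curved ravines such as those in Section 2.1, $H$ itself grows with the stiffness. Theorem 2 has no such term and uses only the directions of mini-batch gradients. On the other hand, the cost of [11] is polynomial in $k$, and one of its variants tolerates large negative eigenvalues, which Assumption 2 excludes.

## 7 Conclusion

We have shown that stagewise learning rates give SNGD a provable advantage on non-convex problems. With restarts, any fixed number of large positive Hessian eigenvalues costs only a polylogarithmic factor, in any dimension and without momentum or curvature estimates. For one outlier and sufficiently accurate gradients, restarted geometric decay pays a single logarithm. We do not know whether a factor $\log^{\mathcal O(k)}(2K)$ is achievable for general $k$, or whether a non-increasing schedule can match these bounds.
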